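# Convergence rates of alternated inertial projection and contraction algorithms for smooth split feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract**
Tan, Qin and Wang proved weak convergence of four alternated inertial relaxed CQ algorithms in Hilbert spaces. We study the speed of the fourth when the convex level functions have gradients that are Lipschitz on bounded sets. Under Slater's condition it converges in norm, and its asymptotic linear rate is bounded by an explicit function of the algorithmic parameters alone. The bound is attained for constant inertia. For an explicit range of parameters the convergence is four-step quadratic. If each constraint is strictly feasible on its own and a quadratic error bound holds, the error is $O(n^{-5/2})$, even when the constraints are tangent. A planar example attains this order whenever the relaxation parameter is below one. On that example the two extragradient algorithms and the over-relaxed third algorithm have exact order $n^{-1/2}$.

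**Keywords** Split feasibility problem · Relaxed CQ method · Projection and contraction method · Alternated inertia · Quadratic convergence · Error bound

**Mathematics Subject Classification (2010)** 47J25 · 65K15 · 90C25

## 1 Introduction

This paper concerns the speed of relaxed CQ methods. Let $A:\mathcal H_1\to\mathcal H_2$ be a bounded linear operator between real Hilbert spaces, and let $C=\{c\le0\}\subset\mathcal H_1$ and $Q=\{q\le 0\}\subset\mathcal H_2$ for convex functions $c$ and $q$. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of

$$\Gamma:=\{x\in C\mid Ax\in Q\}=\{x\mid c(x)\le0,\ h(x)\le 0\},\qquad h:=q\circ A.$$

Tan, Qin and Wang [2] proposed two extragradient methods and two projection and contraction methods for the SFP. We call their Algorithms 3.1–3.4 EG1, EG2, PC1 and PC2. All four evaluate $c$, $q$ and one subgradient of each per iteration, and all four converge weakly. We show that, for smooth $c$ and $q$, they can have different orders of convergence. The results are as follows.

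(i) Under Slater's condition, the asymptotic rate of PC2 has a bound that involves neither $A$ nor the angle between the constraints (Theorem 3.1). For constant inertia the bound is attained (Example 4.1).

(ii) Under the same condition, PC2 is four-step quadratically convergent if $\alpha=1$ and $\tau(1-\beta^2\mu^2)>\beta$, in the notation of Algorithm 2.1 below. The parameters chosen for the experiments in [2] lie in this range.

(iii) If each constraint is strictly feasible on its own and a quadratic error bound holds, PC2 has error $O(n^{-5/2})$ (Theorem 3.2). On one example this is the exact order for $\alpha<1$, while EG1, EG2, and PC1 with $\alpha\tau>1$ have exact order $n^{-1/2}$ (Theorem 4.1).

(iv) If $C$ is projected onto exactly, with no inertia and $\alpha=1$, it may be any closed convex set. Then (ii) improves to finite termination and the upper bound in (iii) to linear convergence (Theorem 3.3).

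Section 2 recalls the algorithms and the related literature. Section 3 proves the upper bounds, Section 4 gives the examples, and Section 5 concludes.

## 2 Background and preliminaries

### 2.1 Background

Yang [3] relaxed Byrne's CQ algorithm [4] by replacing $C$ and $Q$ with half-spaces. For differentiable level functions and a base point $w_n$, these are

$$C_n=\{x\mid c(w_n)+\langle\nabla c(w_n),x-w_n\rangle\le0\},\quad Q_n=\{y\mid q(Aw_n)+\langle\nabla q(Aw_n),y-Aw_n\rangle\le0\}.$$

Put $f_n(x)=\frac12\operatorname{dist}(Ax,Q_n)^2$. Dong, Tang, Cho and Rassias [5] adapted projection and contraction methods [6] to the SFP, with a step length that exploits the form of $f_n$. The alternated inertia of Mu and Peng [7] entered relaxed CQ methods in [8, 9]. The following scheme combines these ingredients.

---

**Algorithm 2.1** (PC2; Algorithm 3.4 of [2])

**Initialization:** Choose $x_0,x_1\in\mathcal H_1$ and set $n=1$.

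*Step 1.* Put $w_n=x_n$ for even $n$, and $w_n=x_n+\theta_n(x_n-x_{n-1})$ for odd $n$. Stop if $w_n\in\Gamma$.

*Step 2.* Put $y_n=P_{C_n}(w_n-\beta\lambda_n\nabla f_n(w_n))$, $\Delta_n=w_n-y_n$, and

$$d_n=\Delta_n-\beta\lambda_n(\nabla f_n(w_n)-\nabla f_n(y_n)),\qquad \varphi_n=\frac{\langle\Delta_n,d_n\rangle+\beta\lambda_n\operatorname{dist}(Ay_n,Q_n)^2}{\|d_n\|^2}.\tag{2.1}$$

Take $\varphi_n=0$ if $d_n=0$.

*Step 3.* Put $z_n=P_{C_n}(w_n-\tau\varphi_n\lambda_n\nabla f_n(y_n))$.

*Step 4.* Put $x_{n+1}=(1-\alpha)w_n+\alpha z_n$ and

$$\lambda_{n+1}=\min\left\{\frac{\mu\|\Delta_n\|}{\|\nabla f_n(w_n)-\nabla f_n(y_n)\|},\ \xi_n\lambda_n+\rho_n\right\},\tag{2.2}$$

where the quotient is $+\infty$ if its denominator vanishes. Increase $n$ by one and repeat.

---

PC1 differs only in Step 3, where $z_n=w_n-\tau\varphi_nd_n$. EG2 takes $z_n=P_{C_n}(w_n-\lambda_n\nabla f_n(y_n))$, and EG1 is EG2 with the factor $\beta$ moved from Step 2 to Step 3. These three methods use nonnegative $\theta_n$.

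No rates are proved in [2]. Remark 3.6 there mentions a speed-up by a factor of about two over extragradient methods, observed numerically in [10]. CQ-type methods are known to converge linearly under regularity assumptions [11, 12], with factors that depend on the regularity constants. Under a Hölder error bound of order $k$, the usual Fejér argument gives the error $O(n^{-1/(2k-2)})$; compare [13].

Faster rates are known for methods that project onto an *intersection* of linearized constraints. These include Newton's method for inequalities [14], Pang's supporting half-space methods [15], and the restarted Polyak minorant method of [16], which converges linearly on smooth problems with quadratic growth. Circumcenter methods are also of this type. For a convex set and a hyperplane, [17] gives families with linear convergence at tangency and superlinear convergence otherwise. The centralized method is superlinear for two smooth sets with a common interior point [18]; see [19] for quadratic convergence and [20] for finitely convergent variants.

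PC2 never projects onto such an intersection. However, the second term in the numerator of (2.1) can make $\varphi_n$ arbitrarily large, whereas $\varphi_n$ would be bounded without it. This leads to our question: *does that term improve only a constant, or does it change the order of convergence?* We know of no earlier answer.

### 2.2 Preliminaries

Write $t_\pm=\max\{\pm t,0\}$ and $e(x)=\max\{c(x),h(x),0\}$. Let $c_n,h_n,e_n$ be the values of $c,h,e$ at $w_n$. Throughout, the parameters of PC2 satisfy the following condition, which contains (C2) and (C6) of [2] and also allows $\theta_n=0$.

(C) $\lambda_1>0$, $\mu\in(0,1)$, $\xi_n\ge1$, $\rho_n\ge0$, $\sum(\xi_n-1+\rho_n)<\infty$, $\alpha\in(0,1]$, $0<\tau<2\beta<2/\mu$, and $\theta_n\in[-1,0]$.

Set

$$\gamma=\tau/\beta\in(0,2),\qquad \nu=\beta\mu\in(0,1),\qquad\omega=\min\{1,\gamma(1-\nu^2)\}.$$

**Lemma 2.1** ([2, Lemmas 3.1 and 3.8]) *The sequence $\{\lambda_n\}$ has a positive finite limit. If $d_n\neq0$ and $\varphi_n\ge0$, then for all $p\in\Gamma$,*

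$$\|z_n-p\|^2\le\|w_n-p\|^2-\|w_n-z_n-\gamma\varphi_nd_n\|^2-\gamma(2-\gamma)\varphi_n^2\|d_n\|^2 .$$

The proof in [2] applies to any closed convex $C_n\supset\Gamma$. We also use three standard facts; see [21, Chapter 5] for (i) and [22] for (iii).

**Lemma 2.2**

(i) *If $\{w_n\}$ is Fejér monotone with respect to $\Gamma$ and $\operatorname{dist}(w_n,\Gamma)\to0$, then some $x^*\in\Gamma$ satisfies $\|w_n-x^*\|\le2\operatorname{dist}(w_n,\Gamma)$ for all $n$.*

(ii) *Let $\varepsilon,j>0$. If $W_n\ge0$ is nonincreasing and $W_{n+1}\le W_n-\varepsilon W_n^{1+j}$ for odd $n$, then $W_n=O(n^{-1/j})$.*

(iii) *If no point satisfies both $c<0$ and $h<0$, then $\pi_1c+\pi_2h\ge0$ everywhere for some $\pi_1,\pi_2\ge0$, not both zero.*

The letters $K$ and $\varepsilon$ denote positive constants that may change between occurrences. They may depend on the problem, the parameters and the initial points, but not on $n$. We write $X\lesssim Y$ for $X\le KY$, and $X\asymp Y$ for $X\lesssim Y\lesssim X$.

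## 3 Convergence rate analysis

We use the following assumptions.

(A1) $c$ and $q$ are convex and Fréchet differentiable, their gradients are Lipschitz on bounded sets, and $\Gamma\ne\emptyset$.

(A2) $\inf c<0$ and $\inf h<0$.

(A3) (Slater's condition) Some $\bar x$ satisfies $c(\bar x)<0$ and $h(\bar x)<0$.

There is nothing to prove if the algorithm stops, so we assume $w_n\notin\Gamma$ for all $n$. All estimates in this section are for sufficiently large $n$.

### 3.1 The geometry of one iteration

Alternated inertia is alternated relaxation, as observed in [23]. Here this reads

$$w_{n+1}=w_n+\alpha_n(z_n-w_n),\qquad \alpha_n=\begin{cases}\alpha,&n\text{ odd},\\ \alpha(1+\theta_{n+1}),&n\text{ even}.\end{cases}\tag{3.1}$$

Thus $0\le\alpha_n\le\alpha$. Put $L_n=\varphi_n\|d_n\|$, $\nu_n=\nu\lambda_n/\lambda_{n+1}$ and $\iota_n=\sqrt{1-\nu_n^2}$. By Lemma 2.1, $\nu_n\to\nu<1$.

**Lemma 3.1** *Assume (A1). Then $\|d_n\|\asymp\|\Delta_n\|>0$ and, for all $p\in\Gamma$,*

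$$\langle\Delta_n,d_n\rangle\ge\iota_n\|\Delta_n\|\|d_n\|,\tag{3.2}$$

$$\|w_{n+1}-p\|^2\le\|w_n-p\|^2-\varepsilon\alpha_n(L_n^2+\|z_n-w_n\|^2),\tag{3.3}$$

$$e_n+\|\Delta_n\|\lesssim L_n,\qquad L_n+\|z_n-w_n\|\lesssim\operatorname{dist}(w_n,\Gamma).\tag{3.4}$$

*Moreover, $\|x_{n+1}-p\|\le\|w_n-p\|$ and $e_n\to0$.*

*Proof* If $\Delta_n=0$, then $w_n$ minimizes $f_n$ over $C_n$. The minimum is zero, so $w_n\in\Gamma$, which is excluded. By (2.2), $\|d_n-\Delta_n\|\le\nu_n\|\Delta_n\|$. Hence $\|d_n\|\asymp\|\Delta_n\|$ and $2\langle\Delta_n,d_n\rangle\ge\|d_n\|^2+\iota_n^2\|\Delta_n\|^2$, which gives (3.2).

In particular $\varphi_n>0$, and Lemma 2.1 yields

$$\|z_n-p\|^2\le\|w_n-p\|^2-\varepsilon(L_n^2+\|z_n-w_n\|^2),$$

with $\varepsilon$ depending only on $\gamma$. This proves (3.3), the second part of (3.4), and the bound for $x_{n+1}$. It follows that $\{w_n\}$ is bounded.

Since $y_n\in C_n$ and $P_{Q_n}Ay_n\in Q_n$, we have $c_n\le\langle\nabla c(w_n),\Delta_n\rangle$ and $h_n\le\langle\nabla q(Aw_n),Aw_n-P_{Q_n}Ay_n\rangle$. Therefore

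$$e_n\lesssim\|\Delta_n\|+\operatorname{dist}(Ay_n,Q_n).\tag{3.5}$$

By (2.1) and (3.2), $L_n\gtrsim\|\Delta_n\|+\operatorname{dist}(Ay_n,Q_n)^2/\|\Delta_n\|$. This gives the first part of (3.4). Finally, (3.3) shows that $L_n\to0$ along odd $n$ and that $w_{n+1}-w_n\to0$. Since $e$ is Lipschitz on bounded sets, $e_n\to0$. □

We omit the index $n$ when discussing a single iteration. If $\nabla h(w)\ne0$, define

$$v=\frac{\nabla h(w)}{\|\nabla h(w)\|},\quad b=\frac{h(w)}{\|\nabla h(w)\|},\quad s=\beta\lambda\frac{\|\nabla h(w)\|^2}{\|\nabla q(Aw)\|^2},\quad r=(b-\langle v,\Delta\rangle)_+ .$$

Then $s\le\beta\lambda\|A\|^2$ and $\beta\lambda\nabla f_n(x)=s(b+\langle v,x-w\rangle)_+v$. The vector $g=\Delta-sb_+v$ lies in the normal cone $N_{C_n}(y)$, and

$$d=g+srv,\qquad L\|d\|=\langle\Delta,d\rangle+sr^2,\qquad z=P_{C_n}(w-Tv),\quad T:=\gamma\varphi sr.\tag{3.6}$$

The next lemma bounds the effective step $T$ from below.

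**Lemma 3.2** *Assume (A1) and $\nabla h(w)\neq0$. Let $\bar\sigma\in(0,1]$ and $\eta\ge0$ satisfy*

$$\langle\Delta,g\rangle\le\eta\|g\|,\qquad\langle\Delta,v\rangle\le\bar\sigma\|\Delta\|+\eta .$$

*If $\eta=0$, or if $\|g\|+b_++r\lesssim\|\Delta\|$, then*

$$\bar\sigma L\ge\iota b_+-K\eta,\qquad\bar\sigma^2T\ge\gamma\iota^2b_+-K\eta .$$

*Proof* Put $X=sr/\|d\|$. By (3.2) and (3.6),

$$\iota\|\Delta\|\|d\|\le\bar\sigma sr\|\Delta\|+(\|g\|+sr)\eta,$$

so $\bar\sigma X\ge\iota-K\eta/\|\Delta\|$. Also $L\ge\iota\|\Delta\|+rX$ and $b_+\le r+\bar\sigma\|\Delta\|+\eta$. Hence

$$\bar\sigma L\ge\iota(\bar\sigma\|\Delta\|+r)-K\eta\ge\iota b_+-K\eta.$$

Since $T=\gamma LX$ and $L,X\ge0$, multiplying the positive parts of these two lower bounds gives the second claim. □

**Remark 3.1** If $\bar\sigma$ is the slope of $\langle v,\cdot\rangle$ along $\partial C_n$, then $b/\bar\sigma^2$ is Polyak's step [24] for the restriction of $h$ to that hyperplane. Steps of this kind occur in conditional subgradient methods [25]. PC2 achieves at least $\gamma\iota^2$ times this step, up to the error term, without computing $\bar\sigma$. The term $sr^2$ in (3.6) is what makes this possible.

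If also $\nabla c(w)\neq0$, define

$$u=\frac{\nabla c(w)}{\|\nabla c(w)\|},\qquad a=\frac{c(w)}{\|\nabla c(w)\|},\qquad\kappa=\langle u,v\rangle,\qquad\sigma=\sqrt{1-\kappa^2}.$$

The signed distances from $w$ to the two linearized constraints are $a$ and $b$. Those from $z$ are $\hat a=a+\langle u,z-w\rangle$ and $\hat b=b+\langle v,z-w\rangle$.

**Lemma 3.3** *Assume (A1), and suppose that $\|\nabla c(w_n)\|$ and $\|\nabla h(w_n)\|$ are bounded away from zero. Then $s\asymp1$, $g=mu$ with $m=(a-s\kappa b_+)_+\lesssim e$, and*

$$\langle u,\Delta\rangle=\max\{a,s\kappa b_+\},\qquad \langle\Delta,g\rangle=ma,\qquad L\|d\|=ma+srb,\tag{3.7}$$

$$z=w-Tv-(a-\kappa T)_+u,\tag{3.8}$$

$$\hat a=\min\{0,a-\kappa T\},\qquad \hat b=b-T-\kappa(a-\kappa T)_+=b-\sigma^2T+\kappa(\hat a-a),\tag{3.9}$$

$$\|\Delta\|+r\asymp e,\qquad L\asymp e^2/\|\Delta\|,\qquad\varphi\asymp e^2/\|\Delta\|^2.\tag{3.10}$$

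*The components of $\Delta$, $d$ and $w-z$ orthogonal to $u$ have lengths $\sigma sb_+$, $\sigma sr$ and $\sigma T$. If $\kappa\le0$, then $\langle u,\Delta\rangle$ and $\hat a$ both lie between $0$ and $a$.*

*Proof* Since $\nabla q(Aw_n)$ is bounded, $s\asymp1$. The identities follow from (3.6) and the formula $P_{C_n}(x)=x-(a+\langle u,x-w\rangle)_+u$. For (3.7), note that $m>0$ implies $\langle u,\Delta\rangle=a$, and that $r>0$ implies $\langle v,\Delta\rangle+r=b$.

We have $e\asymp\max\{a,b\}$. The definitions give $m,\|\Delta\|,r\lesssim e$, while $a\le\|\Delta\|$ and $b\le\|\Delta\|+r$. Thus $\|\Delta\|+r\asymp e$. By (3.2) and (3.6), $L\|d\|\asymp\|\Delta\|^2+r^2\asymp e^2$, which proves (3.10). The last two statements are read off from (3.6)–(3.9). □

### 3.2 A rate that does not depend on the problem

**Theorem 3.1** *Assume (A1), (A3) and (C), and let $\underline\theta=\liminf\theta_n$. Then PC2 stops or converges in norm to some $x^*\in\Gamma$, with*

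$$\limsup_{n\to\infty}\|x_n-x^*\|^{1/n}\le\varrho:=\sqrt{(1-\alpha\omega)\bigl(1-\alpha(1+\underline\theta)\omega\bigr)}.\tag{3.11}$$

*If $\alpha=1$ and $\gamma(1-\nu^2)>1$, then $\|x_{2n+4}-x^*\|\le K\|x_{2n}-x^*\|^2$ for all large $n$.*

*Proof* Let $M=-\max\{c(\bar x),h(\bar x)\}>0$. By convexity, $w_n+\frac{e_n}{e_n+M}(\bar x-w_n)\in\Gamma$, so $\operatorname{dist}(w_n,\Gamma)\lesssim e_n$. Lemmas 3.1 and 2.2(i) give $x^*\in\Gamma$ with

$$\|w_n-x^*\|\asymp e_n\to0,\qquad\|y_n-w_n\|+\|z_n-w_n\|\lesssim e_n.\tag{3.12}$$

Since $\|x_{n+1}-x^*\|\le\|w_n-x^*\|$, it suffices to estimate $e_n$.

*One active constraint.* Suppose $h(x^*)<0$. Then $\nabla f_n$ vanishes at $w_n$ and $y_n$, so $z_n=P_{C_n}w_n$ and $c_{n+1}=(1-\alpha_n)c_n+O(e_n^2)$.

Suppose instead that $c(x^*)<0$. Then $y_n$ and $z_n$ are interior points of $C_n$, so both projections act as the identity. Now (3.6) gives $g=0$ and $T=\gamma b$, and hence $h_{n+1}=(1-\alpha_n\gamma)h_n+O(e_n^2)$.

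In either case $e_{n+1}\le(1-\alpha_n\omega)e_n+Ke_n^2$, and both assertions follow.

*Two active constraints.* Now let $c(x^*)=h(x^*)=0$. Both gradients at $x^*$ have negative inner product with $\bar x-x^*$. Hence Lemma 3.3 applies and $\lim\kappa_n>-1$. From

$$\|\Delta\|^2=\|mu+sb_+v\|^2\ge(1-\kappa_-)(m^2+s^2b_+^2)$$

and $\|\Delta\|\ge a$ we get $\|\Delta\|\asymp e$. We may therefore use Lemma 3.2 with $(\bar\sigma,\eta)=(1,a_+)$ and, if $\kappa\le0$, with $(\bar\sigma,\eta)=(\sigma,|a|)$. Writing $\omega_n=\min\{1,\gamma\iota_n^2\}$, we obtain

$$T\ge\omega_nb_+-Ka_+,\qquad\qquad\sigma^2T\ge\omega_nb_+-K|a|\quad\text{if }\kappa\le0.\tag{3.13}$$

Define

$$J(a,b,\kappa)=a_++\min\{a_-,\kappa_-b_+\}.$$

Put $a'=(1-\alpha_n)a+\alpha_n\hat a$, $b'=(1-\alpha_n)b+\alpha_n\hat b$, $J=J(a,b,\kappa)$ and $J'=J(a',b',\kappa)$. We claim that

$$J'\le(1-\alpha_n\omega_n)J,\qquad\hat b\le(1-\omega_n)b_++KJ.\tag{3.14}$$

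*Case 1: $\kappa\ge0$.* Here $J=a_+$ and $J'=a'_+\le(1-\alpha_n)a_+$. Also $\hat b\le b-T$, so the first bound in (3.13) completes the claim.

*Case 2: $\kappa<0$ and $a\ge\kappa b_+$.* Here $J=|a|$. By (3.9), $\hat b\le b-\sigma^2T+|a|$, and (3.13) gives the bound on $\hat b$. If $a\ge0$, then $\hat a=0$. If $a<0$, then $|\kappa|T\ge\omega_n|\kappa|b_+\ge\omega_n|a|$, so $|\hat a|\le(1-\omega_n)|a|$. Either way, $J'\le|a'|\le(1-\alpha_n\omega_n)J$.

*Case 3: $\kappa<0$ and $a<\kappa b_+$.* Here $a<0<b$, $J=|\kappa|b$ and $T\ge\omega_nb$. The function $t\mapsto b-t+|\kappa|(a+|\kappa|t)_+$ is nonincreasing. It equals $\hat b$ at $t=T$ and $(1-\omega_n)b$ at $t=\omega_nb$. Thus $\hat b\le(1-\omega_n)b$. Since $a'\le0$, we get $J'\le|\kappa|b'_+\le(1-\alpha_n\omega_n)J$.

This proves (3.14). Both constraints vanish at $x^*$, so $|a|+|b|\lesssim e_n$ by (3.12). Assumption (A1) then gives

$$a_{n+1}=a'+O(e_n^2),\qquad b_{n+1}=b'+O(e_n^2),\qquad\kappa_{n+1}=\kappa+O(e_n).$$

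Put $J_n=J(a_n,b_n,\kappa_n)$ and $B_n=(b_n)_+$. Then $J_n+B_n\asymp e_n$, and (3.14) yields

$$J_{n+1}\le(1-\alpha_n\omega_n)J_n+Ke_n^2,\qquad B_{n+1}\le(1-\alpha_n\omega_n)B_n+KJ_n+Ke_n^2.\tag{3.15}$$

For fixed $\eta>0$, the quantity $\Phi_n=J_n+\eta B_n$ therefore satisfies

$$\Phi_{n+1}\le(1-\alpha_n\omega_n+K\eta+o(1))\Phi_n,$$

with $K$ independent of $\eta$. Multiply over pairs of consecutive indices, use $\omega_n\to\omega$, and let $\eta\to0$. This proves (3.11).

If $\alpha=1$ and $\gamma(1-\nu^2)>1$, then $\alpha_n\omega_n=1$ for large odd $n$. For such $n$, Fejér monotonicity gives $e_{n+1},e_{n+2}\lesssim e_n$. Three applications of (3.15) give in turn

$$J_{n+1}\lesssim e_n^2,\qquad J_{n+2}\lesssim e_n^2,\qquad J_{n+3}+B_{n+3}\lesssim e_n^2.$$

Hence $\|w_{n+3}-x^*\|\lesssim\|w_{n-1}-x^*\|^2$, which is the last assertion. □

**Remark 3.2** The experiments in [2] use $\alpha=1$, $\tau=1.2$, $\beta=0.9$ and $\mu=0.1$, so that $\gamma(1-\nu^2)\approx1.32$. With these parameters PC2 is four-step quadratically convergent on every problem satisfying (A1) and (A3). The test problems of [2] have nonsmooth constraints and are not covered by the theorem.

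### 3.3 Tangent constraints

Without (A3), the normals $u$ and $v$ become opposite in the limit. By (3.10), PC2 takes a long step along $\partial C_n$ only when $w_n$ is very close to $\partial C$. But a long step along $\partial C_n$ leads away from a curved $\partial C$. The exponent below comes from the balance of these two effects.

**Theorem 3.2** *Assume (A1), (A2) and (C). Let $k\ge2$, and suppose that $\operatorname{dist}(x,\Gamma)^k\lesssim e(x)$ on each bounded set. Then PC2 stops or converges in norm to some $x^*\in\Gamma$, with*

$$\|x_n-x^*\|=O\bigl(n^{-5/(6k-10)}\bigr).$$

*In particular, the error is $O(n^{-5/2})$ for $k=2$.*

*Proof* By Theorem 3.1 we may assume that (A3) fails. Both multipliers in Lemma 2.2(iii) are then positive, by (A2). Multiplying $c$ by a positive constant does not change the iterates, so we may assume that

$$F:=c+h\ge0\quad\text{on }\mathcal H_1 .$$

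Then $|c|,|h|\le e$, so $c_n,h_n\to0$. If $c(x)<0$, then $\|\nabla c(w_n)\|\|w_n-x\|\ge c_n-c(x)$. Thus $\|\nabla c(w_n)\|$ is bounded away from zero, and likewise $\|\nabla h(w_n)\|$. So Lemma 3.3 applies.

Since $F\ge0$, the descent lemma gives $\|\nabla F\|^2\lesssim F$ on bounded sets. With $F_n=F(w_n)$, it follows that

$$\sigma\le\|u+v\|\le\frac{2\|\nabla F(w_n)\|}{\|\nabla c(w_n)\|}\lesssim\sqrt{F_n}.$$

In particular $\kappa\to-1$. Define

$$G_n=|c_n|+F_n\asymp e_n,\qquad V_n=\sqrt{|c_n|G_n},$$

so that $|c_n|\le V_n\le G_n$.

*Step 1: the residual.* Lemma 3.3 gives $\|\Delta\|\le|a|+\sigma sb_+\lesssim|c_n|+G_n^{3/2}$. By (3.10), $G_n^2\lesssim L_n|c_n|+L_nG_n^{3/2}$. Hence $G_n^3\lesssim L_nV_n^2$ or $G_n\lesssim L_n^2$. The first alternative gives $G_n^{6/5}\lesssim(L_n^2)^{1/5}V_n^{4/5}$. In both cases,

$$G_n^{6/5}\lesssim L_n^2+V_n.\tag{3.16}$$

*Step 2: the displacement.* We claim that $|\hat a|\le(1-5\varepsilon_0)|a|$ for some fixed $\varepsilon_0\in(0,1/5)$. If $a\ge0$, then $\hat a=0$. If $a<0$, then (3.7) and (3.10) give $srb\ge L\|d\|\gtrsim e^2$ and $\varphi\gtrsim1$. So $|\kappa|T\gtrsim e\gtrsim|a|$, and the claim follows from (3.9).

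Let $\delta=\sigma T$ be the tangential displacement. We have $\sigma sr\le\|d\|$, and $T\lesssim L^2/e$ by (3.10). Consequently

$$\delta\le\gamma L_n,\qquad\delta^2G_n\lesssim L_n^4,\qquad\|z-w\|^2\le a^2+\delta^2\lesssim L_n^2.\tag{3.17}$$

*Step 3: the recursion for $V_n$.* Taylor's formula gives

$$c_{n+1}=\|\nabla c(w_n)\|\bigl((1-\alpha_n)a+\alpha_n\hat a\bigr)+O\bigl(\alpha_n^2(a^2+\delta^2)\bigr).$$

Since $a\to0$, Step 2 yields

$$|c_{n+1}|\le(1-4\varepsilon_0\alpha_n)|c_n|+K\alpha_n^2\delta^2.$$

Similarly, $F_{n+1}\le F_n+K\alpha_n\sqrt{F_n}L_n+K\alpha_n^2L_n^2$. By Young's inequality,

$$G_{n+1}\le(1+2\varepsilon_0\alpha_n)G_n+K\alpha_nL_n^2.$$

Multiplying the last two displays and using (3.17), we find

$$V_{n+1}^2\le(1-\varepsilon_0\alpha_n)^2V_n^2+K\alpha_nV_nL_n^2+K\alpha_n^2L_n^4.$$

Hence

$$V_{n+1}\le(1-\varepsilon_0\alpha_n)V_n+K\alpha_nL_n^2.\tag{3.18}$$

*Step 4: the rate.* Put $W_n=\operatorname{dist}(w_n,\Gamma)^2+\eta V_n$ for a small fixed $\eta>0$. By (3.3), (3.18) and (3.16),

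$$W_n-W_{n+1}\gtrsim\alpha_n(L_n^2+V_n)\gtrsim\alpha_nG_n^{6/5}.$$

The error bound and $V_n\le G_n$ give $W_n\lesssim G_n^{2/k}$. Thus $W_{n+1}\le W_n-\varepsilon\alpha_nW_n^{3k/5}$. Lemma 2.2(ii) gives $W_n=O(n^{-5/(3k-5)})$, and Lemmas 2.2(i) and 3.1 complete the proof. □

**Remark 3.3** Under (A1) and (A2), the error bound holds with $k=2$ whenever $c$ or $h$ is strongly convex. If (A3) fails, $F$ is strongly convex, attains its minimum $0$ on $\Gamma$, and satisfies $F\le2e$. If (A3) holds, even $\operatorname{dist}(\cdot,\Gamma)\lesssim e$ on bounded sets.

### 3.4 Exact projection onto an arbitrary convex set

In this subsection $C$ is any closed convex set and no function $c$ is used.

**Theorem 3.3** *Let $q$ be as in (A1), let $\Gamma\ne\emptyset$ and $\inf h<0$, and assume (C). Run PC2 with $C_n=C$, $\alpha=1$ and $\theta_n=0$.*

(i) *If $h(\bar x)<0$ for some $\bar x\in C$ and $\gamma(1-\nu^2)>1$, the algorithm stops after finitely many iterations.*

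(ii) *If $\operatorname{dist}(x,\Gamma)^2\lesssim h(x)_+$ on bounded subsets of $C$, the algorithm stops or converges R-linearly to a point of $\Gamma$.*

*Proof* Suppose that it does not stop. For $n\ge2$ we have $w_n=x_n\in C$ and $h_n>0$. Lemmas 3.1 and 3.2 hold with $e=h_+$, by the same proofs. As in Theorem 3.2, $\|\nabla h(w_n)\|\asymp1$.

Put $\sigma_n=\operatorname{dist}(-v_n,N_C(w_n))$ and $\delta_n=\|w_{n+1}-w_n\|$. Then

$$\langle v_n,w_n-x\rangle\le\sigma_n\|w_n-x\|\qquad(x\in C).\tag{3.19}$$

Taking $x\in\Gamma$ shows that $\sigma_n>0$. Also $\langle\Delta_n,g_n\rangle\le0$, because $w_n\in C$. Lemma 3.2 with $\eta=0$ gives

$$\sigma_nL_n\ge\iota_nb_n,\qquad\sigma_n^2T_n\ge\gamma\iota_n^2b_n.\tag{3.20}$$

The vector $(w_n-w_{n+1})/T_n-v_n$ belongs to $N_C(w_{n+1})$. Hence

$$\delta_n^2/T_n\le\langle v_n,w_n-w_{n+1}\rangle\le\sigma_n\delta_n,$$

so that $\vartheta_n:=\delta_n/(\sigma_nT_n)\in[0,1]$. The same normal vector, the Lipschitz continuity of $\nabla h$, and (3.20) give

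$$\sigma_{n+1}\le\vartheta_n\sigma_n+K\delta_n,\tag{3.21}$$

$$h_{n+1}\le h_n-\|\nabla h(w_n)\|\frac{\delta_n^2}{T_n}+K\delta_n^2\le(1-\gamma\iota_n^2\vartheta_n^2)h_n+K\delta_n^2.\tag{3.22}$$

(i) As in Theorem 3.1, $\operatorname{dist}(w_n,\Gamma)\lesssim h_n$. By (3.3) and (3.4), this distance decreases geometrically, $\delta_n\lesssim h_n$, and $\sum\delta_n<\infty$. Taking $x=\bar x$ in (3.19) gives $\sigma_n\gtrsim1$. Summing (3.21) now shows that $\vartheta_n\to1$. Then (3.22) gives

$$h_{n+1}\le\bigl(1-\gamma(1-\nu^2)+o(1)\bigr)h_n<0,$$

a contradiction.

(ii) Put $V_n=\sigma_n\sqrt{h_n}$. By (3.20), $h_n^{3/2}\lesssim L_nV_n$, so $h_n\lesssim L_n^2+V_n$. We have $\gamma\iota_n^2\ge\omega/2$, and $\vartheta^2(1-\omega\vartheta^2/2)\le1-\omega/2$ on $[0,1]$. Therefore (3.21) and (3.22) give

$$V_{n+1}\le\sqrt{1-\omega/2}\,V_n+K\bigl(\vartheta_n\sigma_n\delta_n+\delta_n\sqrt{h_n}+\delta_n^2\bigr).$$

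Here $\vartheta_n\sigma_n\delta_n=\delta_n^2/T_n\lesssim h_n-h_{n+1}+K\delta_n^2$ by (3.22), and $\sqrt{h_n}\lesssim L_n+\sqrt{V_n}$. By Young's inequality, there is a fixed $K_1>0$ such that

$$V_{n+1}+K_1h_{n+1}\le(1-\varepsilon)V_n+K_1h_n+K(L_n^2+\delta_n^2).$$

Let $W_n=\operatorname{dist}(w_n,\Gamma)^2+\eta(V_n+K_1h_n)$ with $\eta>0$ small. By (3.3) and the error bound, $W_n-W_{n+1}\gtrsim L_n^2+V_n\gtrsim W_n$. So $W_n$ decreases geometrically, and Lemma 2.2(i) applies. □

## 4 Examples and comparison of the four algorithms

The examples below are solved analytically. The first shows that (3.11) cannot be improved.

**Example 4.1** Fix parameters satisfying (C), with $\theta_n$ constant. Let $\mathcal H_1=\mathbb R^2$, $\mathcal H_2=\mathbb R$ and $c(t,y)=y$.

If $\gamma(1-\nu^2)\ge1$, take $q\equiv-1$, any $A$, and $x_0=x_1=(0,1)$. Then $z_n=0$ and $\omega=1$.

If $\gamma(1-\nu^2)<1$, take

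$$v=\bigl(\nu,-\sqrt{1-\nu^2}\bigr),\quad Ax=(\beta\lambda_1)^{-1/2}\langle v,x\rangle,\quad q(y)=y,\quad x_0=x_1=(1,0).$$

Suppose that $w_n=(t,0)$ with $t>0$ and $\lambda_n=\lambda_1$. Then $s=1$, $a=0$, $b=\nu t$, $\Delta=(\nu b,0)$ and $r=(1-\nu^2)b$. Hence $\|d-\Delta\|=\nu\|\Delta\|$, and (2.2) gives $\lambda_{n+1}=\lambda_1$. Furthermore $\|d\|^2=\nu^2(1-\nu^2)b^2$ and $\varphi=\nu^{-2}$. It follows that $z_n=(t-\nu T,0)=(1-\omega)w_n$.

Both problems satisfy (A1) and (A3), and in both $w_{n+1}=(1-\alpha_n\omega)w_n$ until the algorithm stops. So $\varrho$ is the exact worst-case asymptotic rate. In particular, PC2 stops or converges R-superlinearly on every problem satisfying (A1) and (A3) if and only if $\alpha=1$ and $\gamma(1-\nu^2)\ge1$.

**Example 4.2** Let $\bar\lambda=(\lambda_1+\sum\rho_n)\prod\xi_n$. With $\mathcal H_1=\mathbb R^2$ and $\mathcal H_2=\mathbb R$, take

$$c(t,y)=y+t^2/2,\qquad A(t,y)=-\sqrt{\mu/\bar\lambda}\;y,\qquad q(y)=\sqrt{\bar\lambda/\mu}\;y.$$

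Then $h(t,y)=-y$, so the constraints are bounded by a parabola and its tangent line, and $\Gamma=\{0\}$. We have

$$t^2/4\le e\le|c|+t^2/2,\qquad|h|\le e.$$

Thus Theorem 3.2 applies with $k=2$.

**Theorem 4.1** *In Example 4.2, start from $x_0=x_1=(t_1,0)$, where $t_1>0$ is sufficiently small in terms of the parameters.*

(i) *PC2 under (C) with $\alpha<1$ satisfies $\|x_{2n}\|\asymp n^{-5/2}$.*

(ii) *EG1, EG2, and PC1 with $\alpha\tau>1$ satisfy $\|x_{2n}\|\asymp n^{-1/2}$, under the parameter conditions of [2, Theorems 3.1–3.3], respectively.*

*Proof* The quotient in (2.2) is at least $\mu/\|A\|^2=\bar\lambda$. So $\lambda_{n+1}=\xi_n\lambda_n+\rho_n$ and $\nu_n\le\nu$ for every $n$. Consequently the estimates of Section 3.1 hold from $n=1$, with constants independent of $t_1\le1$. Let $t_n$ be the first coordinate of $w_n$. For $t=t_n>0$,

$$u=\frac{(t,1)}{\sqrt{1+t^2}},\quad v=(0,-1),\quad\sigma=\frac{t}{\sqrt{1+t^2}},\quad a=\frac{c_n}{\sqrt{1+t^2}},\quad b=\frac{t^2}2-c_n,$$

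$$b-\kappa a=t^2\left(\frac12-\frac{c_n}{1+t^2}\right).\tag{4.1}$$

(i) Suppose that

$$0<t_n\le t_1,\qquad t_n^3\le c_n\le t_n^2/2.\tag{4.2}$$

By Lemma 3.3, $e_n\asymp t_n^2$ and $\|\Delta\|\asymp c_n$. By (4.1), $r=(b-\kappa a-s\sigma^2b)_+\asymp t_n^2$. Hence $T\asymp t_n^6/c_n^2\gtrsim a$, and $\hat a=0$. Formula (3.8) gives

$$t_{n+1}=t_n-\alpha_n\delta_n,\qquad c_{n+1}=(1-\alpha_n)c_n+\tfrac12\alpha_n^2\delta_n^2,\qquad\delta_n:=\sigma(a-\kappa T)\asymp t_n^7/c_n^2.\tag{4.3}$$

Either $c_n\ge t_n^{14/5}$ or $\delta_n^2\gtrsim t_n^{14/5}$. Since $0<\alpha<1$, there is $\varepsilon_1>0$, independent of $t_1$, such that

$$c_{n+1}\ge\varepsilon_1t_n^{14/5}\quad(n\text{ odd}),\qquad c_{n+1}\ge(1-\alpha)c_n\quad(n\text{ even}).\tag{4.4}$$

We show by induction that (4.2) holds, that $c_n\ge\varepsilon_1t_n^{14/5}$ for even $n$, and that $c_n\ge(1-\alpha)\varepsilon_1t_n^{14/5}$ for odd $n$. This is true for $n=1$ if $t_1$ is small. If it is true for $n$, then $\delta_n\le Kt_n^{7/5}\le t_n/2$. So $0<t_{n+1}\le t_n$, and (4.3) gives

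$$c_{n+1}-t_{n+1}^2/2\le-\alpha_nt_n(t_n/2-\delta_n)\le0.$$

The lower bounds for $c_{n+1}$ follow from (4.4), and they imply $c_{n+1}\ge t_{n+1}^3$ for small $t_1$. This completes the induction.

We conclude that $t_{n+1}\ge t_n-Kt_n^{7/5}$. Thus $t_n^{-2/5}$ has bounded increments, and $t_n\gtrsim n^{-5/2}$. Theorem 3.2 gives the matching upper bound.

(ii) Identity (3.1) still holds, now with $\alpha\le\alpha_n\le\alpha(1+\theta)$, where $\theta=\sup\theta_n$. Put $R_n=\|w_n\|$. We first show that each of the three algorithms satisfies

$$R_{n+1}^2\le R_n^2-\varepsilon e_n^2,\qquad t_{n+1}=(1-\psi_n)t_n,\quad0\le\psi_n\le Ke_n\le\tfrac12.\tag{4.5}$$

*EG1 and EG2.* Use the proofs of [2, Lemmas 3.2 and 3.5], with the lower bound $\lambda_n\ge\lambda_1$ and with $\lambda_n\le\lambda_{n+1}$. They give

$$\|z_n\|^2\le R_n^2-2\lambda_1\min\{1,\beta\}\operatorname{dist}(Ay_n,Q_n)^2-\beta^*\bigl(\|w_n-y_n\|^2+\|z_n-y_n\|^2\bigr).$$

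Here $\beta^*>0$ is the constant in (C3) or (C4) of [2], and those conditions say that $\alpha(1+\theta)<1+\beta^*/2$. Insert this bound into

$$R_{n+1}^2=(1-\alpha_n)R_n^2+\alpha_n\|z_n\|^2+\alpha_n(\alpha_n-1)\|z_n-w_n\|^2.$$

Since $\|z_n-w_n\|^2\le2\|w_n-y_n\|^2+2\|z_n-y_n\|^2$, the first part of (4.5) follows from (3.5). For the second part, $z_n$ has the form (3.8) with some $0\le T\lesssim e_n$, and $v$ has first coordinate zero.

*PC1.* Here $w_{n+1}=w_n-\tau_n\varphi_nd_n$, where $\tau_n=\alpha_n\tau$ stays in a compact subinterval of $(1,2)$. The formulas (3.7) and (3.10) apply, since they do not involve $z_n$. Inequality (3.43) of [2] states that $\langle w_n,d_n\rangle\ge\varphi_n\|d_n\|^2$. It gives $L_n\le R_n$ and $R_{n+1}^2\le R_n^2-\tau_n(2-\tau_n)L_n^2$. As $L_n\gtrsim e_n$, the first part of (4.5) holds.

Since $L_n\gtrsim t_n^2$, we can fix $\varepsilon_2\in(0,\frac12]$, independent of $t_1$, with $\frac12(\alpha\tau-1)L_n\ge\varepsilon_2t_n^2$. We show by induction that $t_n>0$ and $|c_n|\ge\varepsilon_2t_n^2$. Both hold for $n=1$.

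Assume them for $n$. By (3.7), and because $b\ge|c_n|$ when $a<0$, we have $\|\Delta\|\gtrsim|c_n|\gtrsim e_n$. Hence $\varphi_n\lesssim1$. The second part of (4.5) follows, with $\psi_n=\tau_n\varphi_nm/\sqrt{1+t_n^2}$.

Let $\chi=\langle d,u\rangle/\|d\|$. Then $1-\chi^2=(\sigma sr/\|d\|)^2\lesssim t_1^2$. By (3.7) and (4.1),

$$L\|d\|=a\langle d,u\rangle+sr(b-\kappa a)\ge a\langle d,u\rangle.$$

So $a\chi\le L$, and therefore $|a-\tau_nL\chi|\ge\tau_nL\chi^2-a\chi\ge(\tau_n\chi^2-1)L$. Now

$$c_{n+1}=\sqrt{1+t_n^2}\,(a-\tau_nL\chi)+\tfrac12(t_{n+1}-t_n)^2,$$

and the last term is at most $2L^2\le2t_1L$. For small $t_1$ we get $|c_{n+1}|\ge\frac12(\alpha\tau-1)L_n\ge\varepsilon_2t_{n+1}^2$. This completes the induction and the proof of (4.5).

*The order.* We may take $\varepsilon<1$ in (4.5). Since $R_n^2\le t_n^2+e_n^2$, we have $R_{n+1}^2\le(1-\varepsilon)R_n^2+\varepsilon t_n^2$. As $t_{n+1}/t_n\to1$, this implies $R_n\asymp t_n$. Hence $e_n\gtrsim R_n^2$, and Lemma 2.2(ii) gives $R_n\lesssim n^{-1/2}$.

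For the lower bound, (4.5) gives $t_{n+1}^{-2}-t_n^{-2}\lesssim e_n/t_n^2$ and

$$\sum_{n<N}\frac{e_n^2}{t_n^4}\lesssim\sum_{n<N}\frac{R_n^2-R_{n+1}^2}{R_n^4}\le R_N^{-2}\le t_N^{-2}.$$

By the Cauchy–Schwarz inequality, $t_N^{-2}\le t_1^{-2}+K\sqrt N/t_N$. Therefore $t_N\gtrsim N^{-1/2}$. □

## 5 Conclusions

For smooth level functions, the step length (2.1) followed by a projection onto $C_n$ changes the order of convergence of the relaxed CQ method. Under Slater's condition the asymptotic rate has a bound independent of the problem, and the convergence is four-step quadratic for an explicit range of parameters. For separately strictly feasible constraints with a quadratic error bound, the exponent $1/2$ improves to $5/2$. We do not claim that PC2 outperforms the methods of [14–20], which solve a linearized intersection problem at each step.

Three questions remain open. We have proved the exponent in Theorem 3.2 sharp only for $k=2$ and $\alpha<1$. Our lower bound for PC1 does not cover $\alpha\tau\le1$. We also do not know whether Theorem 3.3 remains true with nonzero inertia.
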